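\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1.}}

\title{A Relabeling Proof of Uniformity for Correlation Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketches allow a dataset search engine to estimate statistics of a join that it never computes. For the Correlation Sketches of Santos, Bessa, Chirigati, Musco, and Freire, these estimates rest on one theorem: joining the sketches of two tables gives a uniform random sample of the join of the tables. The original proof identifies this sample with a prefix of the shared keys in hash order. That approach also has to account for the length of the prefix, which depends on the hash values. We give a four-sentence proof that avoids prefixes altogether. It uses only that relabeling the shared keys 1)~relabels the sample in the same way, and 2)~leaves the distribution of the hash function unchanged.
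\end{abstract}

\section{Introduction}

Large collections of tables contain far more candidate joins than an analyst can afford to compute. Correlation Sketches~\cite{santos21} address this by storing, for each table, only the $n$ rows whose keys have the smallest hash values. At query time, two sketches are joined in place of the two tables, and the result is treated as a random sample. Two examples show why this last step needs a proof.

\smallskip\noindent\emph{Example 1: Keys in Both Sketches.}
An analyst wants to relate air quality to clinic visits, using two tables indexed by census tract. Each sketch holds 256 tracts, and 40 tracts turn out to be in both. She reports a confidence interval designed for 40 random draws from the join. However, she never chose the number 40. It came from the same hash values that selected the tracts.

\smallskip\noindent\emph{Example 2: Keys in Either Sketch.}
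A second analyst wants a sample of the union of two key sets, so he keeps every key that is in at least one sketch. Let the key sets be $\{a\}$ and $\{a,b\}$, and let $n=1$. He obtains $\{a\}$ if $a$ has the smaller hash value, and $\{a,b\}$ otherwise. The result is always a prefix of a uniformly random ordering of the union. Yet it is biased: $\{a\}$ has probability $1/2$, while $\{b\}$ never occurs.

\paragraph{Sampling from Unjoined Tables}
The property that the first analyst needs, and that the second one lacks, is standard in database sampling~\cite{gemulla06}.

\begin{definition}[\textbf{Uniform Random Sample}]\label{def:uniform}
A random subset $S$ of a finite set $J$ is a \emph{uniform random sample} of $J$ if $\Pr[S=A]=\Pr[S=B]$ for all $A,B\subseteq J$ with $|A|=|B|$.
\end{definition}

\noindent The main theorem of Santos et al.~\cite[Theorem~1]{santos21} says that the joined sketch is a uniform random sample of the join. Their proof, the only one we know of in the literature, shows that the joined sketch is a prefix of the shared keys in hash order, and infers uniformity from this. The theorem is true, but Example~2 shows that the inference needs a further argument.

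\paragraph{Our Approach: Relabeling the Shared Keys}
We never determine which keys are sampled. Instead, we let the shared keys trade hash values among themselves. Each table still sees the same hash values, so it keeps the same ones, and only the keys attached to them change. Such a trade can turn any sample into any other of the same size, and it preserves probability.

\paragraph{Contributions}
The theorem is due to Santos et al., and symmetry arguments are classical in this area (Section~\ref{sec:related}). What we add is the following:
\begin{itemize}
\item We prove the theorem in full by one relabeling, with no auxiliary sample, case analysis, or outside result (statement in Section~\ref{sec:theorem}, proof in Appendix~\ref{app:main}).
\item We show that the same argument covers several tables, unequal sketch sizes, other selection rules, and finite hash ranges (Sections~\ref{sec:discussion} and~\ref{sec:implementation}).
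\end{itemize}

\section{Preliminaries}

We first fix the hashing model, and then recall how Definition~\ref{def:uniform} relates to sampling without replacement.

\subsection{Minimum-Value Sketches}

\paragraph{Hashing Model}
We use the idealized model of~\cite{santos21}. A collision-free function $h$ gives each key an integer identifier, and a fully random function $h_u$ maps identifiers to $[0,1]$. All tables use the same two functions. Writing $g(k)=h_u(h(k))$, the values $g(k)$ of distinct keys are independent and uniform on $[0,1]$.

\paragraph{Ranks}
For a finite key set $K$ and $k\in K$, let
\[
\rank_K(k;g)=\bigl|\{j\in K: g(j)\le g(k)\}\bigr|.
\]
The minimum-value sketch of size $n$~\cite{baryossef02,broder97} keeps the keys of rank at most $n$. Ties have probability zero, so these are the $n$ keys with the smallest hash values, or all of $K$ if $|K|\le n$.

\subsection{Samples of Random Size}

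Let $S$ be a uniform random sample of $J$, and suppose that $\Pr[|S|=m]>0$. The event $|S|=m$ is the disjoint union of $\binom{|J|}{m}$ equally likely events $S=A$. Therefore,
\begin{equation}\label{eq:conditional}
\Pr\bigl[S=A \bigm| |S|=m\bigr]=\binom{|J|}{m}^{-1}
\qquad\text{for all } A\subseteq J \text{ with } |A|=m.
\end{equation}
In other words, given its size, $S$ is a simple random sample without replacement.

\section{Sampling the Join}

Let $\T_X$ and $\T_Y$ be tables with finite key sets $K_X$ and $K_Y$, and let $x_k$ and $y_k$ be their numeric values at key $k$. As in~\cite{santos21}, rows that repeat a key are aggregated into a single value, which does not depend on the hash functions. With $J=K_X\cap K_Y$, the join is
\[
\T_{X\bowtie Y}=\{\langle k,x_k,y_k\rangle : k\in J\}.
\]

\subsection{Correlation Sketches}

\paragraph{Sketch Construction}
The sketch of $\T_X$ stores $\langle h(k),x_k\rangle$ for each $k\in K_X$ of rank at most $n$, and likewise for $\T_Y$. Since $h$ has no collisions, matching the identifiers of the two sketches gives
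\[
L_{X\bowtie Y}=\{\langle h(k),x_k,y_k\rangle : k\in S(g)\},
\]
where
\begin{equation}\label{eq:S}
S(g)=\{k\in J : \rank_{K_X}(k;g)\le n \text{ and } \rank_{K_Y}(k;g)\le n\}.
\end{equation}

\paragraph{Keys and Pairs}
Each key in $J$ indexes exactly one pair $\langle x_k,y_k\rangle$. Numerically equal pairs with different keys count separately, as they do in a correlation coefficient. Sampling the pairs of the join thus means sampling $J$.

\subsection{Uniformity of the Joined Sketch}\label{sec:theorem}

We can now state the theorem, whose proof is in Appendix~\ref{app:main}.

\begin{theorem}[Santos et al.~\cite{santos21}]\label{thm:uniform}
For any two tables and any sketch size $n$, the pairs $\langle x_k,y_k\rangle$ of $L_{X\bowtie Y}$ form a uniform random sample of those of $\T_{X\bowtie Y}$. That is,
\[
\Pr[S(g)=A]=\Pr[S(g)=B]
\qquad\text{for all } A,B\subseteq J \text{ with } |A|=|B|.
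\]
\end{theorem}

\noindent By Equation~\eqref{eq:conditional}, any guarantee for simple random samples of size $m$ holds for the joined sketch, conditioned on its having $m$ rows. This is what the confidence intervals of~\cite[Section~4.3]{santos21} require, and it justifies the analyst in Example~1.

\subsection{Discussion}\label{sec:discussion}

\paragraph{Comparison with the Original Proof}
The argument in~\cite[Appendix~A.1]{santos21} takes $n<|J|$ and has four steps:
\begin{enumerate}
\item It forms an auxiliary sample from the $n$ keys of $J$ with the smallest hash values, and notes that such a sample of fixed size is uniform.
\item It observes that $S(g)$ is contained in this sample.
\item It considers the possible values of $m=|S(g)|$, and identifies $S(g)$ with the auxiliary sample of size $m$.
\item It concludes that $S(g)$ is uniform.
\end{enumerate}
The last step relies on the additional fact that conditioning on $|S(g)|=m$ does not bias the first $m$ keys of $J$. This is true, but it is not argued there, and its analogue fails in Example~2. Our proof needs neither these steps nor the additional fact, and it places no restriction on $n$.

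Relabeling also explains why the two examples differ. Every permutation of $K_X\cap K_Y$ preserves both key sets, whereas a permutation of $K_X\cup K_Y$ need not.

\paragraph{Other Selection Strategies}
Santos et al.\ suggest that their fixed-size rule could be replaced by a variable-size one. Our argument does not depend on the particular rule, and it gives the following statement (see Appendix~\ref{app:general}).

\begin{theorem}\label{thm:general}
Let $K_1,\dots,K_t$ be finite key sets. Let $g$ be a random hash function on their union, such that $g\circ\pi$ has the same distribution as $g$ for every permutation $\pi$ of the union. Suppose that table $i$ decides whether to keep $k\in K_i$ by a fixed measurable rule whose only inputs are $g(k)$ and the multiset of hash values of $K_i$. Then the keys kept by all $t$ tables form a uniform random sample of $K_1\cap\dots\cap K_t$.
\end{theorem}

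\noindent Each table may have its own rule. For instance, one table may keep its $n_1$ smallest hash values, another its $n_2$ smallest, and a third all values below a threshold. The theorem concerns uniformity only, and does not say which rule gives the largest sample.

\subsection{Finite Hash Ranges}\label{sec:implementation}

The implementation in~\cite{santos21} uses finitely many identifiers and a deterministic $h_u$. To model this, let $h$ be a uniformly random injection into a finite set of integers, let $h_u$ be any fixed function, and break ties by identifier. This amounts to ranking the keys by $g(k)=(h_u(h(k)),h(k))$ in lexicographic order. For every permutation $\pi$ of the keys, $h\circ\pi$ is again a uniformly random injection, so Theorem~\ref{thm:general} applies. The randomness of $h$ remains an idealization, and we make no claim about any concrete hash function.

\section{Related Work}\label{sec:related}

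The closest work is that of Santos et al.~\cite{santos21}, discussed above. Our argument also draws on the literature on minimum-value sketches and on samples of random size.

\paragraph{Minimum-Value Sketches}
Broder's resemblance estimator~\cite{broder97} and the intersection estimator of Beyer et al.~\cite{beyer07} use the fact that, by symmetry, a fixed number of smallest hash values selects a uniform sample of a set. We apply the same principle, restricted to the permutations that preserve both tables. The technique is not new, and an application this short may be known informally.

\paragraph{Samples of Random Size}
We take Definition~\ref{def:uniform} from work on sample maintenance~\cite{gemulla06}, where several published schemes were later found to be subtly non-uniform~\cite{gemulla13}. The idea of reading a pair of sketches as a sample whose size is determined afterwards appears in the conditional random sampling of Li, Church, and Hastie~\cite{li06}. Cohen and Kaplan~\cite{cohen09} combine sketches into a variable-length prefix of the union, and they point out the risk of bias that Example~2 illustrates.

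\paragraph{Threshold-Based Analyses}
Cohen and Kaplan derive unbiased estimators by fixing the hash values of all but one or two keys and studying the resulting inclusion threshold. Dasgupta et al.~\cite{dasgupta16} and Ting~\cite{ting22} develop general frameworks of this kind, and Daliri et al.~\cite{daliri24} apply threshold and priority sampling to join-correlation estimation. These analyses handle weighted or order-dependent rules that ours does not. For adaptive rules, they must track how the threshold depends on the hash values, which our proof of uniformity avoids.

\section{Conclusion}

We gave a short, complete proof that Correlation Sketches sample a join uniformly. The reason is that neither table can distinguish one shared key from another, except by its hash value. This gives a simple test for new sketch designs: if the selection rule looks only at hash values, as in Theorem~\ref{thm:general}, then the joined sample is uniform.

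\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:main}

\begin{proof}
Given $A,B\subseteq J$ of equal size, choose a permutation $\pi$ of $K_X\cup K_Y$ that maps $A$ onto $B$ and fixes every key outside $J$.
Each $K\in\{K_X,K_Y\}$ contains $J$, so $\pi$ permutes $K$, and for every $k\in J$,
\[
\rank_K(k;g\circ\pi)=\bigl|\{j\in K: g(\pi(j))\le g(\pi(k))\}\bigr|=\rank_K(\pi(k);g).
\]
By Equation~\eqref{eq:S}, $\pi$ therefore maps $S(g\circ\pi)$ onto $S(g)$.
The hash values are independent and identically distributed, so $g\circ\pi$ has the same distribution as $g$, and
\[
\Pr[S(g)=A]=\Pr[S(g\circ\pi)=A]=\Pr[S(g)=B].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
Let $J=K_1\cap\dots\cap K_t$, and let $S(g)\subseteq J$ be the set of keys kept by all tables. Given $A,B\subseteq J$ of equal size, choose a permutation $\pi$ of the union that maps $A$ onto $B$ and fixes every key outside $J$. Since $\pi$ permutes each $K_i$, the multiset of hash values of $K_i$ is the same under $g\circ\pi$ as under $g$. The rule of table $i$ thus receives the same inputs for $k$ under $g\circ\pi$ as for $\pi(k)$ under $g$. Hence $\pi$ maps $S(g\circ\pi)$ onto $S(g)$. By the assumption on the distribution of $g$, we conclude that $\Pr[S(g)=A]=\Pr[S(g\circ\pi)=A]=\Pr[S(g)=B]$.
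\end{proof}

\end{document}
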